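\documentclass[acmsmall,nonacm]{acmart}
\usepackage{amsmath,mathtools}
\newcommand{\id}{\mathbb{I}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Sl}{\mathcal{S}}
\newcommand{\Tp}{T_\varphi}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\setcopyright{none}

\begin{document}

\title{On the Limits of Single-Qubit Control in Two Distributed Quantum Architectures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A quantum network node that is generating or transferring entanglement typically cannot execute two-qubit gates, so its data waits in noisy memory for a random time. Vardoyan, Skrzypczyk and Wehner computed the resulting fidelity of an idle, unencoded qubit, and used it to compare a single-device with a double-device architecture. We determine how far this fidelity can be raised while two-qubit gates remain unavailable during the wait. The data may be encoded in any number of qubits beforehand and decoded afterwards. In between, the node may perform $k$ rounds of arbitrary single-qubit operations, including weak measurements, with classical feed-forward. All of these operations are assumed instantaneous and noiseless.

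For an exponential wait with rate $\mu$, the optimal average infidelity is $\Theta(k^{-\mu\Tp/2})$ under zero-temperature relaxation combined with pure dephasing of lifetime $\Tp$. It is $e^{-\Theta(k)}$ under such relaxation alone, and at least $3^{-\mu T-1}$, for every $k$, under depolarizing noise of lifetime $T$. In the first two cases, single-qubit operations can therefore preserve an encoded qubit for any prescribed time, without postselection, although no passive code can. These rates follow from a criterion for the spacing of the rounds that is tight up to a factor of $15$. For combined relaxation and dephasing, they also identify which architecture is better when both are given many rounds.
\end{abstract}

\maketitle

\section{Introduction}

A node of a quantum network has to compute and to generate entanglement, and these tasks compete for hardware. Vardoyan, Skrzypczyk and Wehner~\cite{VSW} analyzed two ways of organizing such a node. In the single-device (SD) architecture, computation is blocked while remote entanglement is generated and while it is moved into storage. In the double-device (DD) architecture, a second device does the generating, and only the move blocks computation. Their main tool is a set of formulas that turn a waiting time into a gate fidelity under depolarizing, dephasing, amplitude damping and composite noise. With these they ask when better memories can substitute for a second device.

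The formulas describe one physical qubit that is left alone, so the natural way to improve on them is error correction. Syndrome extraction, however, needs two-qubit gates, which are the operations that~\cite{VSW} singles out as incompatible with networking. One can still encode before the wait and decode after it. Such passive coding has a hard limit: once the wait is long enough for half of the excitations to decay, no-cloning keeps the fidelity of every code at or below $5/6$. An exponential wait is this long with positive probability, so the average infidelity has a floor that more qubits cannot remove.

We ask whether the floor remains if the blocked node can act on its storage qubits \emph{individually}. Such operations cannot create entanglement, measure a syndrome nondestructively, or move data onto a fresh qubit. Whatever holds the data at the end of the wait has therefore been decaying since its start. Nevertheless, the floor disappears for amplitude damping and composite noise.

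Throughout, we store one logical qubit, allow any number of physical qubits, and treat encoding, decoding and control as instantaneous and noiseless. Our contributions are the following.

\begin{itemize}
\item[$\square$] We construct a protocol that, under zero-temperature relaxation and dephasing, stores a qubit for any prescribed time with any prescribed accuracy. During the wait it uses only single-qubit operations and feed-forward, and it does not postselect.

\item[$\square$] We prove a matching lower bound on how often the node must act. Let $T_1$ and $\Tp$ be the relaxation and pure dephasing times. An idle interval of length $\Delta$ that ends at time $t$ is governed by the number $(e^{\Delta/T_1}-1)e^{2t/\Tp}$. If this number reaches $1$ for some interval, the fidelity is at most $5/6$. If it never exceeds $1/15$, our protocol succeeds.

\item[$\square$] For an exponential wait, we find how the optimal infidelity scales with the number $k$ of rounds in each of the four noise models of~\cite{VSW}. It decays exponentially for amplitude damping, and as a power of $k$, whose exponent we find exactly, for composite noise. It has a positive floor for depolarizing noise. For dephasing it is zero already with passive codes, as is well known. We also show that a floor returns at any positive temperature, or if weak measurements are disallowed.

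\item[$\square$] We compare the architectures under composite noise and optimal control. For large $k$, the SD architecture wins if its pure dephasing time exceeds that of the DD architecture by more than the ratio of the DD moving rate to the entanglement generation rate. It loses if the factor is smaller. For unencoded qubits with long lifetimes, the required factor is roughly the square of this ratio.
\end{itemize}

Our protocol uses very many qubits. Its purpose is to establish what is possible, and we do not propose it for current hardware.

Section~\ref{sec:background} reviews earlier work and the results we use, and Section~\ref{sec:model} defines the model. Section~\ref{sec:times} treats a fixed storage time, and Section~\ref{sec:formulas} averages over the wait. Section~\ref{sec:eval} compares the architectures, and Section~\ref{sec:conclusion} lists what remains open. The longer proofs are in the appendices.

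\section{Background and Related Work}
\label{sec:background}

\subsection{Related Work}

The limits of passive coding come from cloning bounds~\cite{Bruss}. Two recent papers find the best fidelity of arbitrarily long codes beyond the no-cloning threshold. Castro-Landolt, Ahmed and Smith~\cite{CAS} treat erasures. Gamal et al.~\cite{Gamal} treat amplitude damping with probability $\gamma\ge1/2$, where the entanglement fidelity is limited to $1-\gamma/2$. Siddhu et al.~\cite{Siddhu} give a condition under which combined damping and dephasing has positive capacity. None of these works acts on the qubits partway through the noise, and we claim no novelty for the case $k=0$ of our results.

Korotkov and Keane~\cite{KK} showed that weak measurements can suppress the relaxation of one qubit, at the price of a small success probability. Masajada, Philip and Streltsov~\cite{MPS} use the factorization law for concurrence~\cite{Konrad} to show that this price is unavoidable for one qubit. Their results on parallel qubits allow joint operations between uses of the channel. Operations interleaved with noise on one system are also studied in~\cite{LG}. Ben-Or, Gottesman and Hassidim~\cite{BGH} classify qubit noise under a complementary restriction, with entangling gates allowed and fresh qubits forbidden.

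The closest constructions are those of Varnava, Browne and Rudolph. Their tree codes tolerate a loss rate of up to one half using single-qubit measurements~\cite{VBR06}. Their memory lasts longer by repeatedly attaching newly prepared entangled states~\cite{VBR07}, which our model excludes.

Our protocol uses three known ideas: the filter of~\cite{KK}, teleportation to a destination selected by later single-qubit measurements~\cite{RB,Fowler}, and a repetition code inside a CSS code for biased noise~\cite{AP}. What is new is their combination into a deterministic refreshing step that can be nested, with all entanglement prepared at time zero. Our lower bounds use the normal form of a qubit map under filters~\cite{VDD,Gurvits}, which was applied to entanglement lifetimes in~\cite{FFK}. We know of no earlier result that passes the no-cloning time deterministically under our restriction, or that bounds the number of rounds needed to do so.

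\subsection{Quantum background}

\subsubsection{Noise and Fidelity}
For a matrix $K$, write $\Ad_K(\rho)=K\rho K^\dagger$. For $r\ge0$ and $0<c\le1$, let $\N_{r,c}$ be amplitude damping with probability $\gamma=r/(1+r)$, followed by dephasing that multiplies off-diagonal entries by $c$. We call $r=\gamma/(1-\gamma)$ the \emph{damping odds}. The two parts have Kraus operators
\begin{align}
\big\{\proj0+\sqrt{1-\gamma}\,\proj1,\ \sqrt\gamma\,\ket0\bra1\big\}
\quad\text{and}\quad
\big\{\sqrt c\,\id,\ \sqrt{1-c}\,\proj0,\ \sqrt{1-c}\,\proj1\big\}.
\label{eq:kraus}
\end{align}
They commute, and $\N_{r,c}\circ\N_{r',c'}=\N_{r+r'+rr',\,cc'}$. The composite noise of~\cite{VSW} is
\begin{align}
\mathcal C_t=\N_{e^{t/T_1}-1,\ e^{-t/\Tp}},\qquad\text{where}\quad \frac1{\Tp}=\frac1{T_2}-\frac1{2T_1}.
\end{align}
Dephasing is the case $T_1=\infty$, and amplitude damping is the case $\Tp=\infty$. Depolarizing noise is $\mathcal D_t(\rho)=e^{-t/T}\rho+(1-e^{-t/T})\id/2$.

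The entanglement fidelity $F_e$ of a qubit channel is the overlap of its Choi state with the Bell state $\Phi$. Its average gate fidelity is $F=(2F_e+1)/3$, whichever ideal gate follows the storage~\cite{VSW}.

\subsubsection{Three Known Results}
Call a completely positive (CP) qubit map $\Lambda$ \emph{shareable} if some CP map from one qubit to two has both of its marginals equal to $\Lambda$. We do not require trace preservation. Shareable maps form a closed convex cone, which is preserved by composing with any CP map on the input side. A map is shareable exactly when its Choi matrix has a symmetric extension on the output.

\begin{fact}[{Chen et al.~\cite[Theorem 1]{Chen}}]
\label{fact:chen}
A two-qubit state $\rho_{RB}$ has an extension $\rho_{RBB'}$ with $\rho_{RB'}=\rho_{RB}$ if and only if $\Tr\rho_B^2\ge\Tr\rho_{RB}^2-4\sqrt{\det\rho_{RB}}$.
\end{fact}

\begin{fact}[Normal form~\cite{Gurvits,AS,KR}]
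\label{fact:normal}
Suppose a CP qubit map $\Lambda$ sends every state to a positive definite matrix. Then there are invertible $K,K'$ such that $\Ad_K\circ\Lambda\circ\Ad_{K'}$ is a Pauli channel $\sum_\sigma p_\sigma\Ad_\sigma$, where $\sigma$ ranges over $\{\id,X,Y,Z\}$.
\end{fact}

\begin{fact}[{Birkhoff--Hopf; see~\cite[Theorem 4]{RKW}}]
\label{fact:birkhoff}
Let $h(\rho,\tau)=\ln\inf\{ab:\rho\le a\tau,\ \tau\le b\rho\}$ be Hilbert's projective metric. For a positive map $\Lambda$, put
\[
\theta(\Lambda)=\tanh\Big(\tfrac14\sup_{\rho,\tau}h(\Lambda(\rho),\Lambda(\tau))\Big),
\]
with the supremum over states. Then $\theta(\Lambda\circ\Lambda')\le\theta(\Lambda)\theta(\Lambda')$.
\end{fact}

\section{Modeling the Blocked Processor}
\label{sec:model}

Two-qubit gates are unavailable during an interval $(0,W)$. The length $W$ is independent of the node's actions and is revealed only when the interval ends. Each storage qubit undergoes the same noise, independently of the others. Classical memory is noiseless. A \emph{$k$-round protocol} on $n$ qubits has three parts.

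\begin{enumerate}
\item At time $0$, an arbitrary encoder maps the data qubit to $n$ storage qubits and a classical record.

\item During the wait, the node performs at most $k$ \emph{rounds}. A round is a finite sequence of single-qubit instruments, each specified by finitely many $2\times2$ Kraus operators. Outcomes are appended to the record. The choice of each instrument, and the time of each round, may depend on the whole record so far.

\item At time $W$, any remaining rounds are canceled. An arbitrary decoder receives $W$, the record and the $n$ qubits, and must output one qubit.
\end{enumerate}

These operations take no time, like the computations in the analytical model of~\cite{VSW}, and they add no noise. Rounds include pulses, resets, projective measurements and weak measurements.

Let $F(t)$ be the average gate fidelity of a protocol when $W=t$. For $W$ exponential with rate $\mu$, the quantity we study is
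\begin{align}
I_k(\mu)=\inf\int_0^\infty \mu e^{-\mu t}\,\big(1-F(t)\big)\,dt,
\end{align}
where the infimum is over all $n$ and all $k$-round protocols. The formulas of~\cite{VSW} correspond to $n=1$, $k=0$, and a trivial encoder and decoder.

The model is generous to the hardware. In a nitrogen-vacancy center, for example, storage qubits are read out through the communication qubit, so a round would interrupt networking. Our lower bounds apply to any device whose operations during the wait are among those listed above.

\section{Achievable Storage Times}
\label{sec:times}

The rounds divide $[0,t]$ into at most $k+1$ idle intervals, which we call \emph{gaps}. Under composite noise, define the \emph{exposure} of a gap $[s,s']$ as
\begin{align}
x(s,s')=\big(e^{(s'-s)/T_1}-1\big)\,e^{2s'/\Tp}.
\label{eq:exposure}
\end{align}
The first factor counts only the relaxation within the gap. The second counts all dephasing since time $0$.

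\begin{theorem}
\label{thm:gaps}
Consider composite noise with $T_1,\Tp\in(0,\infty]$.
\begin{enumerate}
\item[(a)] Suppose that, for every possible record, a protocol leaves a gap of exposure at least $1$ in $[0,t]$. Then $F(t)\le5/6$, regardless of $n$.

\item[(b)] Suppose that $0=t_0<t_1<\dots<t_{k+1}$ satisfy $x(t_{j-1},t_j)\le1/15$ for all $j$, and let $0<\varepsilon\le1/2$. Then a protocol with rounds at $t_1,\dots,t_k$ achieves $F(t)\ge1-\varepsilon$ for all $t\le t_{k+1}$. It uses
\[
n\le\big((k+2)\,e^{t_{k+1}/\Tp}\ln(2/\varepsilon)\big)^{C(k+1)}
\]
qubits, where $C$ is an absolute constant.
\end{enumerate}
\end{theorem}

The constant $1$ in part (a) cannot be lowered. By~\cite[Lemma 1]{Siddhu}, the channel $\N_{r,c}$ has positive coherent information when $r<c^2$, so a passive code survives a single gap of any exposure below $1$. We have not tried to optimize the constant $1/15$.

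\subsection{Derivation of the lower bound}
\label{sec:lower}

Refine the record so that it names the Kraus operator applied by each instrument. The protocol may ignore this extra information. Once the record is fixed, the unnormalized evolution of the memory after encoding is a product $\Lambda_1\otimes\dots\otimes\Lambda_n$. Each factor is a \emph{history}: a finite composition of noise channels and maps $\Ad_K$. The \emph{duration} of a history is the total time of its noise channels.

A history may rotate and filter the qubit arbitrarily, so its dephasing need not act along a fixed axis. The first lemma shows that the dephasing accumulates anyway. Let $\mathcal K_c$ be the closed convex cone generated by the maps $\Ad_K\circ\N_{0,c}\circ\Ad_{K'}$ with $K,K'$ invertible.

\begin{lemma}
\label{lem:cone}
If $\Lambda$ is a history of duration $s$ under composite noise and $0<c'\le1$, then $\N_{0,c'}\circ\Lambda\in\mathcal K_c$ for $c=c'e^{-s/\Tp}$.
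\end{lemma}

\begin{lemma}
\label{lem:share}
If $\Gamma\in\mathcal K_c$ and $r\ge c^2$, then $\N_{r,1}\circ\Gamma$ is shareable.
\end{lemma}

Appendix~\ref{app:lower} proves both lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:gaps}(a)]
Let the data qubit start in the state $\Phi$ with a reference $R$. Pause the protocol at the end of the first gap $[s,s']$ of exposure at least $1$. This gap is determined by the record at its start, and the records at which we pause partition all runs.

Fix such a record. Each qubit has undergone a map $\N_{r,1}\circ\N_{0,c'}\circ\Lambda$, where $\Lambda$ is a history of duration $s$, $r=e^{(s'-s)/T_1}-1$ and $c'=e^{-(s'-s)/\Tp}$. The assumption on the exposure says that $r\ge e^{-2s'/\Tp}$. By Lemmas~\ref{lem:cone} and~\ref{lem:share}, each of these maps is shareable.

Apply the tensor product of their extensions to the encoded state, and normalize. This gives a state of $R$ and two memories, in which either memory has the correct conditional joint state with $R$. The rest of the protocol, including the noise and the decoder, is a trace-preserving map. Run it separately on the two memories to obtain qubits $B$ and $B'$. Since $\|\Phi_{RB}+\Phi_{RB'}\|=3/2$, the conditional entanglement fidelity is at most $3/4$. Averaging over records gives $F_e\le3/4$, and hence $F(t)\le5/6$.
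\end{proof}

\subsection{Derivation of the protocol}

A \emph{slot} with parameters $(r,c)$ is the channel
\begin{align}
\Sl_{r,c}(\rho)=\frac14\sum_{\sigma}\proj\sigma\otimes\N_{r,c}(\sigma\rho\sigma).
\end{align}
It outputs one qubit and a classical Pauli label $\sigma$. We say that a channel \emph{realizes} $\mathcal M$ \emph{with failure probability} $\delta$ if it equals $(1-\delta)\mathcal M+\delta\mathcal M'$ for some channel $\mathcal M'$. Failure probabilities at most add under composition and tensor products.

We first need a code whose logical qubit can be measured, in a basis chosen later, by single-qubit operations.

\begin{lemma}
\label{lem:code}
Let $r\le c^2/14$ and $0<\delta\le1/2$. One qubit can be encoded into $O(c^{-2}\ln(1/\delta))$ slots $\Sl_{r,c}$ so that any one of the following can then be realized with failure probability $\delta$:
\begin{itemize}
\item[-] a logical $X$ measurement, by single-qubit operations;
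\item[-] a logical $Z$ measurement, by single-qubit operations;
\item[-] recovery of the qubit, by a joint decoder.
\end{itemize}
The failure event is independent of the input and of the choice.
\end{lemma}

The main step turns many slots into one slot with smaller damping odds and the same dephasing.

\begin{lemma}
\label{lem:refresh}
Let $r\le c^2/14$, $0<f\le1$ and $0<\delta\le1/2$. There are an encoder from one qubit into $O\big(c^{-2}f^{-1}\ln^2\frac{2}{f\delta}\big)$ slots $\Sl_{r,c}$ and a single round on their outputs with the following property. The round designates one output qubit and computes a Pauli label. The channel from the input to this label and qubit realizes $\Sl_{fr,c}$ with failure probability $\delta$.
\end{lemma}

Appendix~\ref{app:upper} proves both lemmas. The idea of the second is as follows. The encoder prepares many weakly entangled pairs and stores one half of each as a candidate. A weak measurement later certifies that some candidate is unlikely to have decayed. Teleporting the data to that candidate requires a Bell measurement, which is no longer allowed. The encoder therefore performs \emph{all} possible Bell measurements coherently in advance, and protects the qubits that hold their outcomes with Lemma~\ref{lem:code}. The round reads the outcomes it wants and erases the others.

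\begin{proof}[Proof of Theorem~\ref{thm:gaps}(b)]
Put $c_j=e^{-t_j/\Tp}$, $c_*=c_{k+1}$ and $f=c_*^2/18$. Starting from $r_0=0$, define
\[
1+r_j'=(1+r_{j-1})\,e^{(t_j-t_{j-1})/T_1},\qquad r_j=f r_j'.
\]
If $r_{j-1}\le c_*^2/252$, then the bound on the exposure gives
\[
r_j'\le\frac{c_j^2}{15}+\frac{16}{15}\cdot\frac{c_*^2}{252}\le\frac{c_j^2}{14},
\qquad\text{and so}\qquad r_j\le\frac{c_*^2}{252}.
\]
By induction, these inequalities hold for all $j\le k+1$.

We now define a \emph{level-$j$ block}, which accepts a qubit at time $0$ and realizes $\Sl_{r_j,c_j}$ just after time $t_j$. A level-$0$ block is one physical qubit, to which the encoder applies a random Pauli operator that it records. A level-$j$ block applies the encoder of Lemma~\ref{lem:refresh} for $(r_j',c_j)$, and feeds each resulting qubit to its own level-$(j-1)$ block. All of this encoding happens at time $0$.

Between $t_{j-1}$ and $t_j$, the designated qubit of each level-$(j-1)$ block idles, so its slot becomes $\Sl_{r_j',c_j}$. At time $t_j$, every level-$j$ block runs the round of Lemma~\ref{lem:refresh} on these qubits and obtains $\Sl_{r_j,c_j}$. No qubit has to be moved, because the record holds the positions of the designated qubits.

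Finally, encode the data into level-$k$ blocks with the code of Lemma~\ref{lem:code} for $(r_{k+1}',c_{k+1})$. At time $t_{k+1}$, the joint decoder recovers it. If the wait ends earlier, the decoder first applies the remaining noise and rounds itself.

Use the same $\delta$ in every application of the two lemmas. Each application uses at most $L=O\big(c_*^{-4}\ln^2\frac{2}{c_*\delta}\big)$ slots, where we take $L\ge2$. Hence $n\le L^{k+1}$, and the total failure probability is at most $\delta(1+L+\dots+L^k)\le\delta L^{k+1}$. Let $y=\ln\frac{2}{c_*\varepsilon}$ and choose $\ln(1/\delta)=C'(k+1)^2y$. Then $\ln L=O(y+\ln(k+1)+\ln C')$, so $\delta L^{k+1}\le\varepsilon$ for a large enough absolute constant $C'$. With this choice, $L$ is polynomial in $k+2$, $1/c_*$ and $\ln(2/\varepsilon)$, which gives the bound on $n$.
\end{proof}

\section{Formulas for the Optimal Fidelity}
\label{sec:formulas}

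We now average over the wait, for each noise model of~\cite{VSW}.

\begin{theorem}
\label{thm:avg}
Fix $\mu>0$ and the memory lifetimes, and let $k\ge0$.
\begin{itemize}
\item[-] For depolarizing noise, $I_k(\mu)\ge3^{-\mu T-1}$.
\item[-] For dephasing noise, $I_k(\mu)=0$.
\item[-] For amplitude damping noise,
\begin{align}
\tfrac16\,2^{-(k+1)\mu T_1}\ \le\ I_k(\mu)\ \le\ \tfrac12\,(16/15)^{-(k+1)\mu T_1}.
\label{eq:ad}
\end{align}
\item[-] For composite noise with $T_1$ and $\Tp$ finite,
\begin{align}
\frac16\left(1+\frac{2(k+1)T_1}{\Tp}\right)^{-\mu\Tp/2}\le\ I_k(\mu)\ \le\ \left(\frac12+o(1)\right)\left(\frac{2kT_1}{15\,\Tp}\right)^{-\mu\Tp/2}.
\label{eq:comp}
\end{align}
The lower bound holds for every $k$, and the upper bound as $k\to\infty$.
\end{itemize}
\end{theorem}

For large $k$, Eq.~\eqref{eq:comp} says that the infidelity depends on $k$ and $T_1$ through their product, up to a constant factor. Neither affects the exponent.

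The next proposition shows that the protocol needs weak measurements, zero temperature, and exponentially many qubits.

\begin{proposition}
\label{prop:needs}
The following hold for any number of rounds.
\begin{enumerate}
\item[(a)] Under composite noise, suppose every Kraus operator used in a round is a multiple of a unitary or has rank one. Then $F(t)\le5/6$ for $t\ge T_1\ln3$.

\item[(b)] Under depolarizing noise, $F(t)\le2/3$ for $t\ge T\ln3$. The same holds, with $T=T_1/\sqrt{\nu(1-\nu)}$, for relaxation towards a thermal state of excited population $\nu\in(0,1)$, with or without dephasing.

\item[(c)] Under composite noise, every protocol on $n$ qubits has $F(t)\le\frac13\big(2+ne^{-t/T_2}\big)$.
\end{enumerate}
\end{proposition}

Appendix~\ref{app:needs} contains the proof. Part (a) covers all combinations of pulses, resets and projective measurements. For $n=1$, part (c) shows that single-qubit control cannot improve the dephasing formula of~\cite{VSW} at all.

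\subsection{Derivation}

\begin{proof}[Proof of Theorem~\ref{thm:avg}]
The depolarizing bound follows from Proposition~\ref{prop:needs}(b), since $\Pr(W\ge T\ln3)=3^{-\mu T}$.

For the other models, let $t^+$ be such that, for all $t\ge t^+$, every division of $[0,t]$ into at most $k+1$ gaps has one of exposure at least $1$. Let $t^-$ be such that $[0,t^-]$ can be divided into $k+1$ gaps of exposure at most $1/15$. For any distribution of $W$, Theorem~\ref{thm:gaps} gives
\begin{align}
\tfrac16\Pr(W\ge t^+)\ \le\ \inf\mathbb E\,[1-F(W)]\ \le\ \tfrac12\Pr(W>t^-).
\label{eq:sandwich}
\end{align}
For the upper bound we let $\varepsilon\to0$, and have the decoder output $\id/2$ when $W>t^-$.

Under dephasing all exposures vanish, so $t^-$ is arbitrary. Under amplitude damping we may take $t^+=(k+1)T_1\ln2$ and $t^-=(k+1)T_1\ln(16/15)$, which gives~\eqref{eq:ad}.

For composite noise, write $y_j=e^{2t_j/\Tp}$ and $\Delta_j=t_j-t_{j-1}$. Then
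\begin{align}
y_j-y_{j-1}=y_j\big(1-e^{-2\Delta_j/\Tp}\big)\le\frac{2\Delta_jy_j}{\Tp}\le\frac{2T_1}{\Tp}\,x(t_{j-1},t_j).
\label{eq:step}
\end{align}
If at most $k+1$ gaps, all of exposure below $1$, cover $[0,t]$, summing gives $e^{2t/\Tp}<1+2(k+1)T_1/\Tp$. We may therefore take
\[
t^+=\frac{\Tp}2\ln\left(1+\frac{2(k+1)T_1}{\Tp}\right).
\]

Conversely, choose $t_1,t_2,\dots$ so that every exposure equals $1/15$. The $t_j$ tend to infinity, since otherwise the exposures would tend to zero. It follows that $\Delta_j\to0$, so both inequalities in~\eqref{eq:step} are asymptotically tight. Thus $y_{k+1}=(1+o(1))\,2kT_1/(15\Tp)$. Take $t^-=t_{k+1}$, and substitute $\Pr(W>t)=(e^{2t/\Tp})^{-\mu\Tp/2}$ into~\eqref{eq:sandwich}.
\end{proof}

\section{Analytical Evaluation}
\label{sec:eval}

We use the queueing model and notation of~\cite{VSW}, with superscript $(1)$ for the SD and $(2)$ for the DD architecture. Entanglement requests arrive at rate $\lambda_e$, entanglement is generated at rate $\mu_e$, and moves complete at rate $\mu_m^{(1)}$ or $\mu_m^{(2)}$. We assume that both queues are stable, that computation takes no time, and that $\mu_e<\mu_m^{(2)}<\mu_m^{(1)}$.

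It is shown in~\cite{VSW} that a computational job finds a blocking stage of rate $\mu$ in progress with probability $\lambda_e/\mu$. The blocking stages have rates $\mu_e$ and $\mu_m^{(1)}$ in the SD architecture, and $\mu_m^{(2)}$ in the DD architecture.

There are two ways to start the clock for a blocked job. In~\cite{VSW}, noise is counted from the job's arrival, so $\Pr(W>t)=e^{-\mu t}$. Since encoding needs two-qubit gates, it is more conservative to count from the start of the stage. The job then sees a length-biased stage, with $\Pr(W>t)=(1+\mu t)e^{-\mu t}$. The following result holds under either convention. Let $J_k^{(i)}$ be the optimal average gate infidelity per job with $k$ rounds.

\begin{proposition}
\label{prop:compare}
Suppose both architectures have composite noise with finite $T_1^{(i)}$ and $\Tp^{(i)}$. As $k\to\infty$,
\[
J_k^{(1)}=k^{-\mu_e\Tp^{(1)}/2+o(1)},\qquad J_k^{(2)}=k^{-\mu_m^{(2)}\Tp^{(2)}/2+o(1)}.
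\]
Put $a=\mu_m^{(2)}\Tp^{(2)}/(\mu_e\Tp^{(1)})$. The least number of rounds with which the SD architecture matches a DD architecture that has $k$ rounds is $k^{a+o(1)}$. With equal and sufficiently large numbers of rounds, the SD architecture is better if $a<1$ and worse if $a>1$.
\end{proposition}

\begin{proof}
In the proof of Theorem~\ref{thm:avg}, both $t^+$ and $t^-$ equal $\frac12\Tp\ln k+O(1)$. By~\eqref{eq:sandwich}, a stage of rate $\mu$ contributes $k^{-\mu\Tp/2+o(1)}$ under either convention. In the SD architecture the stage of rate $\mu_e$ dominates. The remaining claims follow by comparing exponents.
\end{proof}

For an unencoded qubit with long lifetimes, the formulas of~\cite{VSW} give a contribution of about $\frac{\lambda_e}{6\mu^2}\big(\frac1{T_1}+\frac2{T_2}\big)$ per blocking stage. If the SD lifetimes are a common multiple of the DD lifetimes, the break-even multiple is then about $(\mu_m^{(2)}/\mu_e)^2+(\mu_m^{(2)}/\mu_m^{(1)})^2$. For the rates $\mu_e=10$, $\mu_m^{(2)}=700$ and $\mu_m^{(1)}=1667$ per second used there, this is about $4900$. With optimal control and large $k$, the break-even multiple is $70$, and it concerns $\Tp$ alone.

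The lower bound in~\eqref{eq:comp} is also informative at finite $k$. Take $T_1=10$\,s, $T_2=0.01$\,s and $\mu_e=10$ per second, one of the SD settings of~\cite{VSW}. An unencoded job that is blocked by entanglement generation has average infidelity about $0.30$. With any code and a million rounds, the infidelity is still above $0.05$.

\subsubsection*{Summary of findings}
At zero temperature, ideal single-qubit control and enough qubits can compensate for a short relaxation time. Under composite noise, the benefit of further rounds is set by $\mu\Tp$, the pure dephasing time measured in mean waits. When this is small, as for an SD node with a slow link, even very many rounds help little, and the case made in~\cite{VSW} for a second device survives optimal coding and control.

\section{Conclusion}
\label{sec:conclusion}

We have determined how the best fidelity of a blocked quantum processor scales with the number of rounds of ideal single-qubit control. The four noise models of~\cite{VSW} give similar formulas for an idle qubit, yet they behave in four different ways once the qubit is encoded and controlled.

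Three questions remain open. First, our necessary and sufficient conditions on the exposure differ by a factor of $15$. This does not affect the exponent in~\eqref{eq:comp}, but it leaves the base of the exponential in~\eqref{eq:ad} undetermined.

Second, we have not found the optimal number of qubits. Under amplitude damping, with fixed $T_1$ and a fixed small error, storage for time $t$ needs $e^{\Omega(t)}$ qubits, and $e^{O(t\log t)}$ suffice. Under composite noise our upper bound is doubly exponential in $t$, while our lower bound is singly exponential.

Third, our protocol assumes noiseless control. By Proposition~\ref{prop:needs}(b), any thermal excitation restores a finite storage time, and we do not know how close to that time a protocol can come.

\appendix

\section{Proofs for the Lower Bound}
\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:cone}}

\begin{proof}
Let $\Gamma=\N_{0,c'}\circ\Lambda$. Since $\mathcal K_c$ is closed, we may perturb the operators $K$ in the history and assume that they are invertible. Let $d$ be the product of $|\det K|$ over these operators and of $\sqrt{1-\gamma}$ over the damping channels. Then $\Gamma$ has two properties:
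\begin{enumerate}
\item[(i)] it has Kraus operators $M_a$ with $\sum_a|\det M_a|=cd$;
\item[(ii)] $\det\Gamma(\rho)\ge d^2\det\rho$ for every $\rho\ge0$.
\end{enumerate}
For (i), the sum of absolute determinants is multiplicative under composition. By~\eqref{eq:kraus}, it equals $\sqrt{1-\gamma}$ for a damping channel and the coherence factor for a dephasing channel. For (ii), $\Ad_K$ multiplies the determinant by $|\det K|^2$. Damping multiplies it by at least $1-\gamma$, as one sees by keeping only the first Kraus operator. Dephasing does not decrease it.

A depolarizing channel does not decrease determinants either, and the absolute determinants of its Pauli Kraus operators sum to $1$. Appending an arbitrarily weak one therefore preserves (i) and (ii). Using closedness again, we may assume that Fact~\ref{fact:normal} applies.

Let $\Pi=\Ad_K\circ\Gamma\circ\Ad_{K'}=\sum_\sigma p_\sigma\Ad_\sigma$ be the normal form. It satisfies (i) and (ii) with $d$ replaced by $d'=d\,|\det K\det K'|$. Since $\Pi(\id)=\id$, property (ii) gives $d'\le1$.

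Expand the Kraus operators of $\Pi$ from (i) as $M_a=\sum_\sigma m_{a\sigma}\sigma$. Then $\sum_a|m_{a\sigma}|^2=p_\sigma$ and $\det M_a=m_{a\id}^2-m_{aX}^2-m_{aY}^2-m_{aZ}^2$. For each $\sigma$, the triangle inequality yields
\[
c\ \ge\ cd'=\sum_a|\det M_a|\ \ge\ p_\sigma-(1-p_\sigma).
\]
So $p$ lies in the polytope of probability vectors whose entries are at most $(1+c)/2$. The vertices of this polytope are the permutations of $\big(\frac{1+c}2,\frac{1-c}2,0,0\big)$. The Pauli channel of each vertex is $\N_{0,c}$ preceded and followed by unitaries. Hence $\Pi\in\mathcal K_c$, and therefore $\Gamma\in\mathcal K_c$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:share}}

\begin{proof}
It suffices to treat a generator $\Gamma=\Ad_K\circ\N_{0,c}\circ\Ad_{K'}$. An invertible filter on the input does not affect shareability, so we may replace $K'$ by $K'\,\Gamma^\dagger(\id)^{-1/2}$ and assume that $\Gamma$ preserves the trace.

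The Choi state of $\Gamma$ has a three-qubit purification
\[
\ket\psi_{RBE}=\ket{x_0}\ket{b_0}\ket{e_0}+\ket{x_1}\ket{b_1}\ket{e_1},
\]
where $\ket{b_i}\propto K\ket i$ and $\ket{e_i}$ are unit vectors and $\langle e_0|e_1\rangle=c$. Put
\[
w=\|x_0\|^2\|x_1\|^2,\qquad \alpha=|\langle x_0|x_1\rangle|/\sqrt w,\qquad \beta=|\langle b_0|b_1\rangle|<1.
\]
For a vector $y_0\otimes z_0+y_1\otimes z_1$ with $y_i\in\mathbb C^2$, the determinant of the first marginal is the product of the Gram determinants of $(y_0,y_1)$ and $(z_0,z_1)$. Thus
\begin{align*}
\det\psi_R&=w(1-\alpha^2)(1-\beta^2c^2)=\tfrac14,\\
\det\psi_B&=w(1-\beta^2)(1-\alpha^2c^2),\\
\det\psi_E&=w(1-c^2)(1-\alpha^2\beta^2).
\end{align*}
A qubit state $\rho$ satisfies $\Tr\rho^2=1-2\det\rho$, so
\begin{align}
\Tr\psi_E^2-\Tr\psi_B^2=2w(1-\alpha^2)(c^2-\beta^2)=\frac{c^2-\beta^2}{2(1-\beta^2c^2)}\le\frac{c^2}2.
\label{eq:purity}
\end{align}

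Now damp $B$ with probability $\gamma=r/(1+r)$, write $\eta=1-\gamma$, and let $\rho_{RB}$ be the resulting Choi state. Let $\tau_{ij}=\bra i_B\,\psi_{BE}\,\ket j_B$, which are operators on $E$. The joint state of the damping environment and $E$ is
\[
\Omega=\begin{pmatrix}\tau_{00}+\eta\tau_{11}&\sqrt\gamma\,\tau_{01}\\ \sqrt\gamma\,\tau_{10}&\gamma\tau_{11}\end{pmatrix},
\]
and it has the same spectrum as $\rho_{RB}$. Expanding the squares, and using $\Tr\psi_{BE}^2=\Tr\psi_R^2=1/2$, gives
\begin{align}
\Tr\rho_{RB}^2&=\frac\gamma2+\eta\Tr\psi_E^2-2\gamma\eta\Tr\tau_{11}^2,\label{eq:p1}\\
\Tr\rho_B^2&=\gamma+\eta\Tr\psi_B^2-2\gamma\eta(\Tr\tau_{11})^2.\label{eq:p2}
\end{align}

If $\tau_{11}$ is invertible, the Schur complement $S=\tau_{00}-\tau_{01}\tau_{11}^{-1}\tau_{10}$ is positive semidefinite, and
\[
\det\Omega=\det(\gamma\tau_{11})\det(S+\eta\tau_{11})\ge(\gamma\eta\det\tau_{11})^2.
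\]
The resulting bound is trivial if $\tau_{11}$ is singular. Hence
\begin{align}
4\sqrt{\det\rho_{RB}}\ \ge\ 2\gamma\eta\big((\Tr\tau_{11})^2-\Tr\tau_{11}^2\big).
\label{eq:p3}
\end{align}
Combining \eqref{eq:purity}--\eqref{eq:p3}, the terms with $\tau_{11}$ cancel and leave
\[
\Tr\rho_B^2-\Tr\rho_{RB}^2+4\sqrt{\det\rho_{RB}}\ \ge\ \frac{\gamma-\eta c^2}2=\frac\eta2\,(r-c^2)\ \ge\ 0.
\]
The lemma follows from Fact~\ref{fact:chen}.
\end{proof}

\section{Proofs for the Protocol}
\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:code}}

\begin{proof}
Apply to the output of each slot its label $\sigma$, and then ignore the label. The result is the Pauli twirl of $\N_{r,c}$. With $\gamma=r/(1+r)$ and $v=c\sqrt{1-\gamma}$, it causes a bit flip ($X$ or $Y$) with probability $\gamma/2$ and a phase flip ($Z$ or $Y$) with probability $(1-v)/2$. Different slots are independent, and $\gamma/v^2=r/c^2\le1/14$.

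\emph{Inner code.} Take the repetition code of length $m=\lfloor3.05/v^2\rfloor$, with stabilizers $X_iX_{i+1}$ and logical operators $X_1$ and $Z^{\otimes m}$. A logical bit flip has probability at most
\[
m\gamma/2\le3.05/28<0.109.
\]
Each phase-flip syndrome is consistent with two complementary patterns $z$ and $\bar z$, and we correct the likelier one. The error probability is
\[
\tfrac12\sum_z\min\{\Pr(z),\Pr(\bar z)\}\le\tfrac12\sum_z\sqrt{\Pr(z)\Pr(\bar z)}=\tfrac12(1-v^2)^{m/2}.
\]
We have $m\ge3.05\,(v^{-2}-\frac12)$ and $-\ln(1-v^2)\ge(v^{-2}-\frac12)^{-1}$. So this probability is at most $\frac12e^{-1.525}<0.109$.

\emph{Outer code.} We use a random CSS code~\cite{CS,Steane} on $2s+1$ inner blocks. Choose a uniformly random basis $g_1,\dots,g_{2s+1}$ of $\mathbb F_2^{2s+1}$, with dual basis $g_1',\dots,g_{2s+1}'$. Use $g_1,\dots,g_s$ as $Z$ checks and $g_{s+1}',\dots,g_{2s}'$ as $X$ checks. They commute and leave one logical qubit. For either set of checks, a fixed nonzero vector has zero syndrome with probability at most $2^{-s}$.

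Each type of error has weight at most $0.11(2s+1)$, except with probability $e^{-\Omega(s)}$. There are at most $2^{H(0.11)(2s+1)}$ vectors of such weight, where the binary entropy satisfies $H(0.11)<1/2$. By a union bound, minimum-weight decoding corrects both types of error except with probability $e^{-\Omega(s)}$. Some fixed code with $s=O(\ln(1/\delta))$ therefore fails with probability at most $\delta$. The total length is $O(c^{-2}\ln(1/\delta))$.

Failure is an event of the Pauli errors alone. Outside it, a joint decoder recovers the qubit. The concatenated code is also CSS, so measuring every physical qubit in the $Z$ basis reveals the values of all $Z$ checks and of the logical $Z$. Classical correction then gives the ideal logical outcome, and the rest of the measured string is independent of the logical state. The same holds for $X$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:refresh}}

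\begin{proof}
Let $\gamma=r/(1+r)$ and $\eta=1-\gamma$, and put
\[
u=\frac{f}{f+\eta+\gamma f}\le\frac12,\qquad M=\left\lceil\frac4f\ln\frac2\delta\right\rceil.
\]

\emph{The encoder.} Let $D$ be the input qubit. Prepare $M$ pairs $P_iQ_i$ in the state $\sqrt{1-u}\,\ket{00}+\sqrt u\,\ket{11}$, and put each \emph{candidate} $Q_i$ into a slot. Then go through the list of operators
\[
X_DX_{P_1},\ Z_DZ_{P_1},\ \dots,\ X_DX_{P_M},\ Z_DZ_{P_M}
\]
in order. For each operator $g$, create a \emph{pointer} qubit by the isometry
\begin{align}
\ket\xi\ \mapsto\ \frac{\id+g}2\ket\xi\otimes\ket0+\frac{\id-g}2\ket\xi\otimes\ket1
=\frac{\ket\xi\otimes\ket++g\ket\xi\otimes\ket-}{\sqrt2}.
\label{eq:pointer}
\end{align}
Discard $D$ and all the $P_i$. Encode each of the $2M$ pointers into slots by Lemma~\ref{lem:code}, with failure probability $\delta/(4M)$. The number of slots is $O(Mc^{-2}\ln(4M/\delta))$, which is within the stated bound.

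\emph{The round.} On each candidate whose slot has label $\id$, perform the measurement with Kraus operators
\[
\sqrt f\,\proj0+\proj1\qquad\text{and}\qquad\sqrt{1-f}\,\proj0.
\]
A candidate \emph{passes} if it is measured and gives the first outcome. Designate the first candidate $Q_i$ that passes. Measure the two pointers of pair $i$ in the logical $Z$ basis, and all other pointers in the logical $X$ basis. If no candidate passes, output an arbitrary designation and label.

\emph{Analysis.} Except on an independent event of probability at most $\delta/2$, all logical measurements are ideal. We assume this from now on. The slots and measurements of the candidates act on different systems from the isometries~\eqref{eq:pointer}, so we may analyze them as if they came first.

Given label $\id$, and ignoring dephasing for the moment, the unnormalized state of a pair that passes is
\[
\proj\chi+u\gamma f\,\proj{10},\qquad\text{where}\quad\ket\chi=\sqrt{(1-u)f}\,\ket{00}+\sqrt{u\eta}\,\ket{11}.
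\]
Our choice of $u$ gives $(1-u)f=u(\eta+\gamma f)$. This state is therefore $2(1-u)f$ times the Choi state of amplitude damping with probability $\gamma f/(\eta+\gamma f)$, whose odds are $fr$. Dephasing commutes with the damping and with the measurement. So a pair that passes is exactly in the Choi state of $\N_{fr,c}$.

Candidates pass independently of each other and of the input, each with probability $\frac14\cdot2(1-u)f\ge f/4$. The probability that none passes is at most $e^{-Mf/4}\le\delta/2$.

Condition on the results of the candidate measurements, with pair $i$ designated. The bases of all pointers are now fixed, so we may treat each pointer as measured as soon as it is created. By~\eqref{eq:pointer}, an $X$ measurement applies a known operator, $\id$ or $g$, each with probability $1/2$. A $Z$ measurement measures $g$.

The qubits $D,P_1,\dots,P_M$ thus undergo a known Pauli operator, then a Bell measurement on $DP_i$, and then another Pauli operator. The first only relabels the Bell outcome in a known way. The last acts on qubits that are discarded. The net effect is teleportation of $D$ through the Choi state of $\N_{fr,c}$, without the final correction. The relabeled Bell outcome is a uniformly random Pauli label $\sigma$, and $Q_i$ is left with $\N_{fr,c}\circ\Ad_\sigma$ applied to the input. This is the slot $\Sl_{fr,c}$, and the two failure events have total probability at most $\delta$.
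\end{proof}

\section{Proof of Proposition~\ref{prop:needs}}
\label{app:needs}

\begin{proof}[Proof of (a)]
By the argument of Section~\ref{sec:lower}, it suffices to show that every history of duration $t\ge T_1\ln3$ is shareable. A history that contains a rank-one operator has the form $\rho\mapsto\Tr(E\rho)\,\omega$, with $E\ge0$ and $\omega$ a state. It is extended by $\rho\mapsto\Tr(E\rho)\,\omega\otimes\omega$.

Any other history is a multiple of a channel composed of unitaries and noise. Let this channel act on Bloch vectors as $z\mapsto Az+b$. The linear part of $\mathcal C_s$ has operator norm at most $e^{-s/(2T_1)}$, so the Frobenius norm of $A$ satisfies $\|A\|_F^2\le3e^{-t/T_1}\le1$. The Choi state then has
\[
\Tr\rho_{RB}^2=\tfrac14\big(1+|b|^2+\|A\|_F^2\big)\le\tfrac12\big(1+|b|^2\big)=\Tr\rho_B^2,
\]
and Fact~\ref{fact:chen} applies.
\end{proof}

\begin{proof}[Proof of (b)]
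For invertible $K$, the map $\Ad_K$ preserves the metric $h$. Hence $\theta$ is unchanged by invertible filters on either side.

Consider a Pauli channel whose largest Bloch factor in absolute value is $\lambda<1$. Its outputs lie between $\frac{1-\lambda}2\id$ and $\frac{1+\lambda}2\id$, so their distance is at most $2\ln\frac{1+\lambda}{1-\lambda}$. Antipodal inputs on the corresponding axis attain this value. Thus $\theta=\lambda$ for this channel. In particular, $\theta(\mathcal D_s)=e^{-s/T}$.

Thermal relaxation for a time $s>0$ excites with probability $p=\nu\gamma$ and de-excites with probability $q=(1-\nu)\gamma$, where $\gamma=1-e^{-s/T_1}$. It multiplies coherences by $\sqrt{1-\gamma}$. Apply positive diagonal filters on both sides to make its matrix of transition probabilities doubly stochastic. The result is a Pauli channel with Bloch factors $(\lambda,\lambda,\lambda^2)$, where
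\[
\frac1\lambda=\frac{\sqrt{(1-p)(1-q)}+\sqrt{pq}}{\sqrt{1-\gamma}}=\sqrt{1+\zeta^2}+\zeta,
\qquad \zeta=2\sqrt{\nu(1-\nu)}\,\sinh\frac{s}{2T_1}.
\]
Convexity of $\sinh$ on $[0,\infty)$ gives $\zeta\ge\sinh(s/T)$ for $T=T_1/\sqrt{\nu(1-\nu)}$. So $\theta\le e^{-s/T}$ here too, and additional dephasing cannot increase $\theta$.

In both cases, Fact~\ref{fact:birkhoff} shows that a history of duration $t\ge T\ln3$ with invertible operators has $\theta\le1/3$. Such a history sends every state to a positive definite matrix. Its normal form from Fact~\ref{fact:normal} has all Bloch factors at most $1/3$ in absolute value, so $p_\sigma\le1/2$ for every $\sigma$. It is therefore a mixture of Pauli channels with two weights equal to $1/2$. Each of these is a complete dephasing up to unitaries, and has a separable Choi state.

The history thus has a separable Choi matrix. By continuity, so do histories that contain singular operators. For every record, the memory at time $t$ is then separable from the reference. This gives $F_e\le1/2$ and $F(t)\le2/3$.
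\end{proof}

\begin{proof}[Proof of (c)]
We extend the concurrence argument of~\cite{Konrad,MPS} to $n$ qubits. Resolve the encoder, the rounds, the noise and the decoder into Kraus operators, using~\eqref{eq:kraus} for the noise. The reference and the memory then follow a random sequence of pure states $\psi$. For a qubit $i$, put $\kappa_i=2\sqrt{\det\psi_i}\le1$.

An operation with Kraus operators $M_a$ on qubit $i$ multiplies the conditional expectation of $\kappa_i$ by $\sum_a|\det M_a|$. This factor is at most $\frac12\sum_a\Tr M_a^\dagger M_a=1$, and for $\mathcal C_s$ it equals $e^{-s/T_2}$. An operation on other qubits preserves the average of $\psi_i$. It cannot increase the expectation of $\kappa_i$, because $\sqrt{\det}$ is concave on $2\times2$ positive matrices. The length of each gap is fixed by the record at its start. So $e^{s/T_2}\kappa_i$, with $s$ the current time, is a supermartingale, and $\mathbb E\,\kappa_i\le e^{-t/T_2}$ at time $t$.

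Let $V_i$ swap two copies of qubit $i$. These are commuting Hermitian involutions, so $\id-\prod_iV_i\le\sum_i(\id-V_i)$. Take the expectation in $\psi\otimes\psi$. Since the memory and $R$ have equal purity, we obtain $\kappa_R^2\le\sum_i\kappa_i^2$. Therefore $\mathbb E\,\kappa_R\le\sum_i\mathbb E\,\kappa_i\le ne^{-t/T_2}$.

The decoder does not act on $R$, so it cannot increase $\mathbb E\,\kappa_R$. A pure two-qubit state has overlap at most $(1+\kappa_R)/2$ with $\Phi$, by its Schmidt decomposition. Hence $F_e\le(1+ne^{-t/T_2})/2$, which is the claimed bound on $F(t)$.
\end{proof}

\end{document}
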